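# Transductive PAC-Bayesian Bounds with a Multiscale Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We tighten the transductive PAC-Bayesian bound of Bégin et al. [2014] by replacing its Kullback-Leibler term with a smaller complexity, computed from predictions on unlabeled data. For upper bounds on the test risk up to 1/2, their optimal divergence and their logarithmic term are kept unchanged. The gain can be polynomial in the sample size. We also show that, for every set of classifiers and every split ratio, some prior makes a version of the bound optimal among label-free bounds, up to a universal factor and a confidence term.

## 1 INTRODUCTION

A transductive learner [Vapnik, 1998] receives a finite collection of inputs, sees the labels of a random part of it, and must label the rest. The collection is arbitrary, and the split is the only source of randomness. The learner therefore knows exactly where any two classifiers disagree. Classifiers that seldom disagree tend to overfit together, so a risk bound should not charge for each of them separately.

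Derbeko et al. [2004] gave PAC-Bayesian bounds for this setting. Bégin et al. [2014] tightened them by combining a general theorem with a divergence $\mathcal D^\star_\beta$ suited to sampling without replacement. Their complexity term, $\mathrm{KL}(Q\|P)$, does not reflect how similar the classifiers are. Chaining does reflect it, but ordinarily gives up the exact divergence and introduces constant factors. We show that neither loss is necessary. Our main result, Theorem 7, keeps the left-hand side and the logarithmic term of Bégin et al. Its complexity is never larger than $\mathrm{KL}(Q\|P)$ and can be far smaller. Theorem 9 is a converse that applies to every set of classifiers.

### 1.1 The Transductive Setting

The full sample $Z$ consists of $N$ examples $(x_i,y_i)$, with $y_i\in\{-1,1\}$. The training set $S$ is a uniformly random subset of size $m$, where $0<m<N$, and $U=Z\setminus S$. We write
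$$u=N-m,\qquad \beta=m/N,\qquad n=mu/N .$$
Merging classifiers that agree on all of $Z$ can only decrease a Kullback-Leibler divergence. We therefore regard the set $\mathcal H$ of classifiers as a subset of $\{-1,1\}^N$, with $h_i=h(x_i)$.

For $S'\subseteq Z$, let $R_{S'}(h)$ be the fraction of $S'$ misclassified by $h$, and let $d_{S'}(h,h')$ be the fraction on which $h$ and $h'$ disagree. A prior $P$ on $\mathcal H$ is fixed before the split, whereas a posterior $Q$ may depend on it. The Gibbs risk is $R_{S'}(G_Q)=\mathbf E_{h\sim Q}R_{S'}(h)$.

Throughout, $q$ is a training risk, $r$ is a test risk, and $p=\beta q+(1-\beta)r$ is the corresponding full-sample risk. With $\mathrm{kl}$ the Bernoulli divergence and $H$ the binary entropy,
$$m\mathcal D^\star_\beta(q,p)\stackrel{\rm def}=m\,\mathrm{kl}(q,p)+u\,\mathrm{kl}(r,p)=NH(p)-mH(q)-uH(r).\tag{1}$$
We write $\operatorname{logit}x=\ln\frac{x}{1-x}$. We often use the change of measure inequality [Donsker and Varadhan, 1975],
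$$\mathbf E_Q f\le \mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^f.\tag{2}$$

### 1.2 Transductive PAC-Bayesian Theory

The following statement gathers Theorem 5 and Corollary 7(a) of Bégin et al. For a convex $\mathcal D:[0,1]^2\to\mathbb R$, let $\mathcal T_{\mathcal D}$ be the maximum over $h\in\{-1,1\}^N$ of $\mathbf E_S\,e^{m\mathcal D(R_S(h),R_Z(h))}$.

**Theorem 1** (Bégin et al. [2014]). *Fix $Z$, $P$, a convex $\mathcal D$ and $\delta\in(0,1]$. With probability at least $1-\delta$,*
$$\forall Q:\quad m\mathcal D\big(R_S(G_Q),R_Z(G_Q)\big)\le \mathrm{KL}(Q\|P)+\ln\frac{\mathcal T_{\mathcal D}}{\delta}.$$
*If $\mathcal D=\mathcal D^\star_\beta$ and $20\le m\le N-20$, one may replace $\mathcal T_{\mathcal D}$ by $t(m,N)=3\ln(m)\sqrt n$.*

There is little room for improvement while the complexity remains $\mathrm{KL}(Q\|P)$. The next lemma makes this precise. Foong et al. [2021] prove a comparable fact in the inductive setting.

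**Lemma 2.** *Let $q,r\in[0,1]$. There is a prior on $\{-1,1\}^N$ such that, for every $S$, some $Q$ has training risk $q$, test risk $r$, and $\mathrm{KL}(Q\|P)=m\mathcal D^\star_\beta(q,p)$. Moreover, every convex $\mathcal D$ satisfies $m\mathcal D(q,p)-\ln\mathcal T_{\mathcal D}\le m\mathcal D^\star_\beta(q,p)$.*

*Proof.* Let $P$ err independently on each example with probability $p$. Let $Q$ do so with probability $q$ on $S$ and $r$ on $U$. The first claim is then Equation (1). Jensen's inequality and (2) give
$$m\mathcal D(q,p)\le \mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^{m\mathcal D(R_S(h),R_Z(h))}.$$
By symmetry, the last expectation does not depend on $S$. It thus equals its average over $S$, which is at most $\mathcal T_{\mathcal D}$. □

Hence a general bound that depends only on $R_S(G_Q)$ and $\mathrm{KL}(Q\|P)$ can at best remove the term $\ln(t(m,N)/\delta)$. To gain more, we must change the complexity.

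## 2 MULTISCALE PAC-BAYESIAN THEORY

### 2.1 A Complexity Term Based on Unlabeled Data

Put $\kappa=\min(1,4\beta)$ and $\gamma=\kappa(2-\kappa)$, and define the distance
$$\rho(h,h')\stackrel{\rm def}=\tfrac{\pi}{16}(2-\kappa)^2\big[m\,d_S(h,h')+\gamma u\,d_U(h,h')\big].$$
When $m\ge N/4$, this is $\pi/16$ times the number of disagreements on $Z$. Since $\kappa\le\gamma\le 8\beta$,
$$\rho\le m(d_S+7d_U),\qquad\text{and}\qquad \rho\ge\tfrac{\pi}{16}m(d_S+d_U)\ \text{ if } m\le u.\tag{3}$$
In particular, $\rho$ stays bounded as unlabeled examples are added. For $s\ge0$, let
$$\Gamma_h(s)\stackrel{\rm def}=-\ln\mathop{\mathbf E}_{h'\sim P}e^{-s^2\rho(h,h')},\qquad \Gamma_Q(s)\stackrel{\rm def}=\mathop{\mathbf E}_{h\sim Q}\Gamma_h(s).$$
The value $\Gamma_h(s)$ is small when the prior has substantial mass within distance $1/s^2$ of $h$. For $\lambda>0$ and $\tau\in[1,\infty]$, the *multiscale complexity* is
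$$\mathcal C_{\lambda,\tau}(Q)\stackrel{\rm def}=\int_1^\tau\Gamma_Q(\alpha\lambda)\,\frac{d\alpha}{\alpha^2}+\frac{\mathrm{KL}(Q\|P)}{\tau},\tag{4}$$
where the last term is omitted if $\tau=\infty$. No label is needed to compute it.

The weights in (4) sum to one, and $\mathcal C_{\lambda,1}(Q)=\mathrm{KL}(Q\|P)$. If $Q$ is concentrated on a classifier $h$ with $0<P(h)<1$, then $\Gamma_h(s)<\ln(1/P(h))$ for all $s$. In that case $\mathcal C_{\lambda,\tau}(Q)<\mathrm{KL}(Q\|P)$ for every $\tau>1$.

The form of (4) comes from a Gaussian inequality. It is close to recent results on entropic optimal transport, discussed in Section 2.4, and we claim no priority for it. We prove the version that we need.

**Lemma 3.** *Let $(z_h)_{h\in\mathcal H}$ be points of a Euclidean space, and let $\varphi_h$ be the density of $\mathcal N(z_h,\mathrm{Id})$. Put*
$$g_h(\alpha)=-\ln\mathop{\mathbf E}_{h'\sim P}e^{-\alpha^2\|z_h-z_{h'}\|^2/2},\qquad c_h(\tau)=\int_1^\tau g_h(\alpha)\frac{d\alpha}{\alpha^2}.$$
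*For every $\tau\in[1,\infty)$ and every distribution $\mu$ on $\mathcal H$,*
$$F(\tau,\mu)\stackrel{\rm def}=\int\Big(\mathop{\mathbf E}_{h\sim\mu}\big[\varphi_h(x)e^{-c_h(\tau)}\big]^\tau\Big)^{1/\tau}dx\le1 .$$

*Proof.* The function $F$ is continuous and $F(1,\cdot)=1$. Suppose that $F(\tau_0,\mu_0)>1$. For small $\epsilon>0$, the maximum of $F(\tau,\mu)-\epsilon\tau$ over $\tau\in[1,\tau_0]$ and all $\mu$ is attained at some $\tau>1$. At this point, $\mu$ maximizes $F(\tau,\cdot)$ and $\partial_\tau F\ge\epsilon$. We show that $\partial_\tau F\le0$.

Write $f_h=\varphi_he^{-c_h(\tau)}$ and $\Sigma=\sum_h\mu_hf_h^\tau$. Consider the probability law
$$\Pi(x,h)=\mu_h\,f_h(x)^\tau\,\Sigma(x)^{1/\tau-1}/F .$$
Its $h$-marginal is proportional to $\mu_h\,\partial F/\partial\mu_h$. By optimality, these derivatives are equal on the support of $\mu$, so this marginal is $\mu$. Differentiating in $\tau$ then gives
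$$\partial_\tau F=\frac F{\tau^2}\,\mathbf E_\Pi\Big[\ln\frac{f_h^\tau}{\Sigma}-g_h(\tau)\Big]=\frac F{\tau^2}\big[I_\Pi(x;h)-\mathbf E_\mu g_h(\tau)\big],\tag{5}$$
where $I_\Pi$ is mutual information. These differentiations are valid because the differentiated integrands are locally dominated by a multiple of $\max_h\varphi_h$.

We have $\Sigma(x)=e^{V(x)-\tau\|x\|^2/2}$, where $V$ is a log-sum-exp of affine functions and hence convex. The law of $x$ given $h$ is therefore $\nu_{\tau z_h}$, where
$$\nu_\theta(x)\propto\exp\big(\langle\theta,x\rangle-\tfrac12\|x\|^2-(1-\tfrac1\tau)V(x)\big).$$
A density $e^{-W}$ with $\nabla^2W\succeq \mathrm{Id}$ has covariance at most $\mathrm{Id}$ [Brascamp and Lieb, 1976]. The log-partition function of this exponential family thus has Hessian at most $\mathrm{Id}$, which gives $\mathrm{KL}(\nu_\theta\|\nu_{\theta'})\le\|\theta-\theta'\|^2/2$.

Let $\bar\nu=\mathbf E_{h'\sim P}\,\nu_{\tau z_{h'}}$. By convexity of log-sum-exp, as in Haussler and Opper [1997],
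$$\mathrm{KL}(\nu_{\tau z_h}\|\bar\nu)\le-\ln\mathop{\mathbf E}_{h'\sim P}e^{-\mathrm{KL}(\nu_{\tau z_h}\|\nu_{\tau z_{h'}})}\le g_h(\tau).$$
Since $I_\Pi(x;h)\le\mathbf E_\mu\mathrm{KL}(\nu_{\tau z_h}\|\bar\nu)$, Equation (5) yields $\partial_\tau F\le0$, a contradiction. □

### 2.2 Multiscale General Theorem

Comparing the risks directly with Gaussian variables would lose the divergence $\mathcal D^\star_\beta$. Instead, we use Gaussian observations to simulate a split that is biased in favor of a given classifier. The constants of the simulation enter only the distance $\rho$, and the probability of each split is computed directly.

Given $\lambda>0$, put
$$w=1-e^{-\lambda},\qquad a(b)=\frac{be^{-\lambda}}{1-wb},\qquad \Delta=\sqrt{\pi/8}\,(2-\kappa)\lambda .$$
Note that $1-a(b)=\frac{1-b}{1-wb}$ and $\operatorname{logit}a(b)=\operatorname{logit}b-\lambda$.

**Lemma 4.** *There is a randomized map from $\mathbb R$ to $(0,\kappa]\cup\{\infty\}$ whose output $T$ satisfies, for all $b\in(0,\kappa]$,*
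$$\Pr(T\le b)=\begin{cases}b/\gamma&\text{if the input has law }\mathcal N(0,1),\\ a(b)/\gamma&\text{if the input has law }\mathcal N(\Delta,1).\end{cases}$$

*Proof.* The testing curve of a pair of laws $(P_0,P_1)$ maps $y$ to the minimum of $\mathbf E_{P_1}\phi$ over functions $0\le\phi\le1$ with $\mathbf E_{P_0}\phi=y$. By the theorem of Blackwell [1953], a randomized map takes one pair to another whenever the curve of the first lies below that of the second.

The Gaussian pair has the convex curve $\Phi(\Phi^{-1}(y)-\Delta)$, where $\Phi$ is the normal distribution function. The target pair has likelihood ratio $a'(b)$ on $(0,\kappa]$, which is increasing. If $\kappa<1$, its ratio at $\infty$ is
$$\frac{\gamma-a(\kappa)}{\gamma-\kappa}\ge\frac{1-a(\kappa)}{1-\kappa}\ge a'(\kappa).$$
By the Neyman-Pearson lemma, its curve consists of the points $(b/\gamma,a(b)/\gamma)$ for $b\le\kappa$, followed by a segment to $(1,1)$. It therefore suffices to show that $\Phi^{-1}(b/\gamma)-\Phi^{-1}(a(b)/\gamma)\le\Delta$ for $b<\kappa$.

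For $y<\kappa$,
$$\frac{d\operatorname{logit}(y/\gamma)}{d\operatorname{logit}y}=\frac{\gamma(1-y)}{\gamma-y}\le2-\kappa .$$
Also, $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$. Indeed, the two sides are the standard Gaussian measures of the complements of the square $[-|x|,|x|]^2$ and of its inscribed disc. This gives $d\Phi^{-1}(y)/d\operatorname{logit}y\le\sqrt{\pi/8}$. Multiplying the two derivative bounds and integrating over a logit interval of length $\lambda$ proves the claim. □

Let $\zeta$ be the $m$-th smallest of $N$ independent uniform variables on $[0,1]$. Its density is $m\binom Nm b^{m-1}(1-b)^u$. Define
$$m\mathcal D_\lambda(q,p)\stackrel{\rm def}=-\lambda mq+\ln\mathbf E\big[(1-w\zeta)^{-Np}\,\mathbf 1(\zeta\le\kappa)\big].$$
This function is jointly convex and increasing in $p$. It plays the role of the inductive function of Catoni [2007]. With $a=a(b)$, the identity $Np=mq+ur$ gives
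$$e^{m\mathcal D_\lambda(q,p)}=m\binom Nm\int_0^\kappa a^{mq}(1-a)^{ur}\,b^{m(1-q)}(1-b)^{u(1-r)}\,\frac{db}b.\tag{6}$$

**Theorem 5.** *Fix $Z$, $\mathcal H$, $P$, $\lambda>0$ and $\tau\in[1,\infty]$. Then*
$$\mathbf E_S\exp\sup_Q\Big[m\mathcal D_\lambda\big(R_S(G_Q),R_Z(G_Q)\big)-\mathcal C_{\lambda,\tau}(Q)\Big]\le1.\tag{7}$$
*Consequently, for $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\forall Q:\quad m\mathcal D_\lambda\big(R_S(G_Q),R_Z(G_Q)\big)\le\mathcal C_{\lambda,\tau}(Q)+\ln\tfrac1\delta .$$

*Proof.* Assume first that $\tau<\infty$. For each $h$, consider the following experiment.

1. Put each index in a set $A$ independently with probability $\gamma$.
2. For $i\in A$, draw $X_i\sim\mathcal N(\Delta\mathbf 1(h_i\ne y_i),1)$ and convert it to a score $T_i$ by Lemma 4, independently over $i$. For $i\notin A$, set $T_i=\infty$.
3. Output the indices of the $m$ smallest scores if these scores are finite. Otherwise output nothing.

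Let $W_h(S)$ be the probability that the output is $S$, and let $W_h^A(S)$ be this probability given $A$.

*The probability of a split.* On $(0,\kappa]$, the distribution function of $T_i$ is $a(b)$ if $h$ errs on example $i$, and $b$ otherwise. Let $q=R_S(h)$ and $r=R_U(h)$. Conditioning on the largest score in $S$ gives
$$W_h(S)=\int_0^\kappa(1-a)^{ur}(1-b)^{u(1-r)}\;d\big(a^{mq}b^{m(1-q)}\big).$$
As $a/b$ is increasing, $d\ln a\ge d\ln b$. Equation (6) then yields
$$\tbinom Nm W_h(S)\ge e^{m\mathcal D_\lambda(R_S(h),R_Z(h))}.\tag{8}$$

*Use of the Gaussian inequality.* For $\omega\in[0,\infty)^N$, let
$$c_h[\omega]=-\int_1^\tau\ln\mathop{\mathbf E}_{h'\sim P}\exp\Big(-\frac{\alpha^2\Delta^2}2\sum_i\omega_i\mathbf 1(h_i\ne h_i')\Big)\frac{d\alpha}{\alpha^2}.$$
Given $A$, apply Lemma 3 to the points $z_h=\Delta(\mathbf 1(h_i\ne y_i))_{i\in A}$. Their mutual distances do not depend on the labels, and $c_h(\tau)=c_h[\mathbf 1_A]$.

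The passage from $X$ to the output does not involve $h$. Thus $W_h^A(S)=\int k_A(S|x)\varphi_h(x)\,dx$ for a kernel with $\sum_Sk_A(S|x)\le1$. Write $\|\cdot\|$ for the $L^\tau(P)$ norm in the variable $h$. Minkowski's inequality and Lemma 3 give
$$\sum_S\Big\|\mathbf E_A\big[W_h^A(S)e^{-c_h[\mathbf 1_A]}\big]\Big\|\le\mathbf E_A\int\big\|\varphi_h(x)e^{-c_h[\mathbf 1_A]}\big\|\,dx\le1.\tag{9}$$

*Removal of $A$.* Fix $h$ and condition on the output being $S$. Each $i\in S$ then belongs to $A$. Each $i\in U$ belongs to $A$ with conditional probability at most $\gamma$, because setting $T_i=\infty$ preserves the event that the output is $S$.

Let $\omega^S$ equal $1$ on $S$ and $\gamma$ on $U$. The map $\omega\mapsto c_h[\omega]$ is concave and nondecreasing, so Jensen's inequality gives
$$\mathbf E_A\big[W_h^A(S)e^{-c_h[\mathbf 1_A]}\big]=W_h(S)\,\mathbf E\big[e^{-c_h[\mathbf 1_A]}\,\big|\,\text{output }S\big]\ge W_h(S)\,e^{-c_h[\omega^S]}.$$
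Together with (8) and (9), this shows that, for a uniform split,
$$\mathbf E_S\big\|\exp\big(m\mathcal D_\lambda(R_S(h),R_Z(h))-c_h[\omega^S]\big)\big\|\le1 .$$

*Change of measure.* By the definition of $\rho$, we have $c_h[\omega^S]=\int_1^\tau\Gamma_h(\alpha\lambda)\alpha^{-2}d\alpha$. By (2), $\ln\|e^f\|\ge\mathbf E_Qf-\mathrm{KL}(Q\|P)/\tau$ for all $Q$. The convexity of $\mathcal D_\lambda$ now gives (7).

For $\tau=\infty$, note that $\mathcal C_{\lambda,\infty}(Q)=\infty$ unless $Q\ll P$, in which case $\mathcal C_{\lambda,\tau}(Q)\to\mathcal C_{\lambda,\infty}(Q)$. Fatou's lemma extends (7) to this case. The last claim follows by Markov's inequality. □

### 2.3 New Bounds with the Optimal Divergence

The functions $\mathcal D_\lambda$ recover $\mathcal D^\star_\beta$ up to a small additive constant.

**Lemma 6.** *Let $0<q'<r'<1$ satisfy $\operatorname{logit}r'-\operatorname{logit}q'=\lambda$ and $\frac{1-q'}{1-r'}\le2$. For all $q,r\in[0,1]$,*
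$$m\mathcal D_\lambda(q,p)\ge m\mathcal D^\star_\beta(q,p)-m\,\mathrm{kl}(q,q')-u\,\mathrm{kl}(r,r')+\ln\chi,$$
*where $\chi=\frac12\Pr(\zeta\le2\beta)$. One has $\chi\ge1/4$, and $\chi\ge0.49$ if $m\ge20$.*

*Proof.* In (6), substitute $b=y(1-q')/(1-p_y)$, where $p_y=yq'+(1-y)r'$. Then
$$1-b=\frac{(1-y)(1-r')}{1-p_y},\qquad a=\frac{yq'}{p_y},\qquad 1-a=\frac{(1-y)r'}{p_y}.$$
Moreover, $b\le2y$ and $\frac{db}b=\frac{1-r'}{1-p_y}\frac{dy}y\ge\frac{dy}{2y}$. By (1), the product of powers in (6) becomes
$$y^m(1-y)^u\exp\big[m\mathcal D^\star_\beta(q,p)-m\,\mathrm{kl}(q,q')-u\,\mathrm{kl}(r,r')+N\,\mathrm{kl}(p,p_y)\big].$$
Drop the nonnegative term $N\,\mathrm{kl}(p,p_y)$ and keep only $y\le\min(1,2\beta)$, for which $b\le\kappa$. This gives the inequality.

Since $\mathbf E\zeta=m/(N+1)<\beta$, Markov's inequality gives $\chi\ge1/4$. If $2\beta\ge1$, then $\chi=1/2$. Otherwise, Chernoff's bound gives $\Pr(\zeta>2\beta)=\Pr(\mathrm{Bin}(N,2\beta)<m)\le e^{-m/4}$, which is below $0.01$ for $m\ge20$. □

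Take $q'=q$ and $r'=r$, with $0<q<r\le1/2$ and $m\ge20$. Lemmas 2 and 6 show that, at this pair, the case $\tau=1$ of Theorem 5 is already within $0.72$ nats of Theorem 1 with its best function $\mathcal D$.

Our main result lets $\lambda$ depend on the risks. For $0\le q<r\le1/2$, define
$$\lambda(q,r)\stackrel{\rm def}=\min\{\ln m,\ \operatorname{logit}r-\operatorname{logit}q\}.$$

**Theorem 7.** *Fix $Z$, $\mathcal H$, $P$, $\tau\in[1,\infty]$ and $\delta\in(0,1]$, and suppose that $20\le m\le N-20$. With probability at least $1-\delta$, the following holds for all $Q$. If $q=R_S(G_Q)$, then every $r$ with $q<r\le\min\{R_U(G_Q),1/2\}$ satisfies*
$$m\mathcal D^\star_\beta\big(q,\ \beta q+(1-\beta)r\big)\le\min\big\{\mathrm{KL}(Q\|P),\ \mathcal C_{\lambda(q,r),\tau}(Q)\big\}+\ln\frac{t(m,N)}\delta.\tag{10}$$
*In particular, any $r\in(q,1/2]$ that violates (10) is an upper bound on $R_U(G_Q)$.*

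*Proof.* Let $\nu$ be the measure with density $0.83\sqrt n$ on $(0,\ln m]$ and an additional atom of mass $5.6$ at $\ln m$. Since $n\ge10$, we have $\sqrt n\ln m\ge9.4$. Twice the total mass of $\nu$ is therefore
$$1.66\sqrt n\ln m+11.2\le t(m,N).$$
Integrate (7) against $\nu$, once with the parameter $1$ and once with $\tau$, and add the results. By Markov's inequality, with probability at least $1-\delta$, for all $Q$ and both $\tau'\in\{1,\tau\}$,
$$\int e^{m\mathcal D_\lambda(R_S(G_Q),R_Z(G_Q))-\mathcal C_{\lambda,\tau'}(Q)}\,\nu(d\lambda)\le t(m,N)/\delta .$$

Fix $Q$ and $r$ as in the statement. We may assume that $m\mathcal D^\star_\beta(q,p)>\ln t(m,N)>25/8$, since (10) is otherwise immediate. The function $\mathcal D_\lambda$ increases in its second argument, and $\mathcal C_{\lambda,\tau'}$ is nondecreasing in $\lambda$. It thus suffices to prove
$$\int_{(0,\lambda(q,r)]}e^{m\mathcal D_\lambda(q,p)-m\mathcal D^\star_\beta(q,p)}\,\nu(d\lambda)\ge1.\tag{11}$$
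Let $\hat\lambda=\operatorname{logit}r-\operatorname{logit}q$. In both cases below $r'\le1/2$, so Lemma 6 applies.

*Case $\hat\lambda>\ln m$.* Take $r'=r$ and $\operatorname{logit}q'=\operatorname{logit}r-\ln m$. Then $q<q'$ and $q'/(1-q')\le1/m$, so $m\,\mathrm{kl}(q,q')\le m\,\mathrm{kl}(0,q')\le1$. The atom alone contributes at least $5.6\times0.49/e>1$ to (11).

*Case $\hat\lambda\le\ln m$.* For $\lambda=\hat\lambda-s$, take
$$\operatorname{logit}q'=\operatorname{logit}q+(1-\beta)s,\qquad\operatorname{logit}r'=\operatorname{logit}r-\beta s .$$
A Bernoulli variance is at most $1/4$, so $\mathrm{kl}(x,y)\le(\operatorname{logit}x-\operatorname{logit}y)^2/8$. Hence
$$m\,\mathrm{kl}(q,q')+u\,\mathrm{kl}(r,r')\le ns^2/8.$$
At $s=\hat\lambda$ we have $q'=r'$. Since $p$ minimizes $x\mapsto m\,\mathrm{kl}(q,x)+u\,\mathrm{kl}(r,x)$, it follows that
$$m\mathcal D^\star_\beta(q,p)\le n\hat\lambda^2/8.\tag{12}$$
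Thus $\hat\lambda>5/\sqrt n$, and the left side of (11) is at least
$$0.49\times0.83\sqrt n\int_0^{5/\sqrt n}e^{-ns^2/8}ds\ge0.49\times0.83\times2.47>1.\qquad\square$$

Theorem 5 also gives explicit bounds, with no restriction on the risks and no logarithm of the sample size. For a single classifier, let
$$J_P(h)\stackrel{\rm def}=\int_0^1\Gamma_h(s)\,\frac{ds}{s^2}.$$

**Corollary 8.** *Fix $Z$, $\mathcal H$, $P$ and $\delta\in(0,1]$. Each of the following holds with probability at least $1-\delta$.*

*a) For fixed $\lambda\in(0,\ln2]$ and $\tau\in[1,\infty]$,*
$$\forall Q:\quad R_U(G_Q)\le R_S(G_Q)+\frac\lambda8+\frac{\mathcal C_{\lambda,\tau}(Q)+\ln(4/\delta)}{n\lambda}.$$

*b) If $m\le u$,*
$$\forall h:\quad R_U(h)\le R_S(h)+\frac{8J_P(h)}n+2\sqrt{\frac{\ln(4/\delta)}n}.$$

*Proof.* (a) Let $q$ and $r$ be the two Gibbs risks. If $p\in\{0,1\}$, they are equal. Otherwise choose, by continuity, $q'<r'$ with logit difference $\lambda$ and $\beta q'+(1-\beta)r'=p$. Then $\frac{1-q'}{1-r'}\le e^\lambda\le2$. Put $g=r-q$ and $g'=r'-q'$. Expanding (1) and using Pinsker's inequality,
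$$\begin{aligned}m\mathcal D^\star_\beta(q,p)-m\,\mathrm{kl}(q,q')-u\,\mathrm{kl}(r,r')&=m\mathcal D^\star_\beta(q',p)+n\lambda(g-g')\\&\ge2ng'^2+n\lambda(g-g')\ \ge\ n\lambda g-n\lambda^2/8 .\end{aligned}$$
Lemma 6 and Theorem 5 give the claim.

(b) Let $\lambda=\sqrt{\ln(4/\delta)/n}$. The claim is trivial if $\lambda\ge1/2$. Otherwise, apply (a) with $\tau=1/\lambda$ and $Q(h')\propto P(h')e^{-\rho(h,h')}$. This posterior satisfies $\mathrm{KL}(Q\|P)+\mathbf E_Q\rho(h,h')=\Gamma_h(1)$. The triangle inequality gives $\Gamma_{h'}(s)\le\Gamma_h(s)+s^2\rho(h,h')$, so
$$\frac{\mathcal C_{\lambda,\tau}(Q)}\lambda=\int_\lambda^1\Gamma_Q(s)\frac{ds}{s^2}+\mathrm{KL}(Q\|P)\le J_P(h)+\Gamma_h(1).$$
By (3), passing from $G_Q$ to $h$ changes $R_U-R_S$ by at most $\mathbf E_Q(d_S+d_U)\le\frac{16}{\pi m}\Gamma_h(1)$. Finally, $\Gamma_h$ is concave in $s^2$ and vanishes at $0$, so $\Gamma_h(1)\le J_P(h)$. We conclude using $n\le m$ and $2+16/\pi<8$. □

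The condition $m\le u$ loses no generality. Exchanging $S$ with $U$ and reversing all labels preserves $R_U-R_S$. Bound (b) and Theorem 9 below therefore apply to $m>u$, with the roles of the two sets exchanged.

### 2.4 Relation with Earlier Results

Theorem 7 has the same sample-size assumption, divergence and logarithmic term as Corollary 7(a) of Bégin et al. [2014]. Whenever their result certifies a test risk below $1/2$, Theorem 7 certifies a value at least as small, for every prior and posterior. Their inequality also gives lower bounds and covers test risks above $1/2$. To retain those statements as well, one can use both results at level $\delta/2$.

Tang and Liu [2024] extend transductive PAC-Bayesian bounds to bounded losses and arbitrary sample sizes. For the zero-one loss, Lemma 2 limits every bound based only on the training risk and $\mathrm{KL}(Q\|P)$. Section 3 shows that (10) can pass this limit by a polynomial factor.

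PAC-Bayesian chaining originates with Audibert and Bousquet [2007]; see also Clerico et al. [2022]. The closest recent bound is the inductive one of Li and Xu [2026], which integrates a function of the prior mass of balls around each hypothesis. It carries an unspecified absolute factor. Its general lower bound loses a factor $\sqrt{\ln m}$ and lets the prior depend on the sample. Transductive Rademacher and local complexities [El-Yaniv and Pechyony, 2009; Yang, 2026] also use the geometry of the full sample. To our knowledge, none of these results retains $\mathcal D^\star_\beta$ with coefficient one on the complexity.

Integrals of information quantities have recently been related to Gaussian widths and entropic transport by Liu [2026] and Zadik [2026], and with optimal constants for the width in arXiv:2612.49174. Mourtada [2023] studies the related Gaussian coding problem. Lemma 3 belongs to this line of work. Selecting the smallest of independent scores is the order sampling of Rosén [1997]. Our contribution is the transfer to sampling without replacement, which preserves the divergence and requires no labels.

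The converse below is related to the Bernoulli theorem [Bednorz and Latała, 2014; Liu and Zadik, 2026], although it does not invoke it. Its proof adapts the area arguments of Pathak and Zhivotovskiy [2026] and Zadik [2026], using the leave-one-out estimates familiar from coding theory [Méasson et al., 2009].

### 2.5 Optimality for Every Set of Classifiers

Call $\varepsilon:\mathcal H\to[0,\infty)$ a *valid label-free bound* if, for every labeling of the $N$ inputs,
$$\Pr_S\big(\forall h\in\mathcal H:\ R_U(h)\le R_S(h)+\varepsilon(h)\big)\ge1/2 .$$
The function $\varepsilon$ may depend in any way on $m$ and on the inputs, but not on the labels or the split.

**Theorem 9.** *Let $m\le u$, and let $\varepsilon$ be a valid label-free bound. There is a prior $P$, independent of the labels and the split, such that for every $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\forall h\in\mathcal H:\quad \frac{J_P(h)}m\le72\,\varepsilon(h)+\frac{108+\sqrt{\ln(1/\delta)}}{\sqrt m}.$$

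Since $n\ge m/2$, Corollary 8(b) with this prior certifies a gap $O\big(\varepsilon(h)+\sqrt{\ln(4/\delta)/n}\big)$ for all $h$ at once. The implied constant is universal.

*Proof.* We use two standard facts.

(i) Suppose that $f(S)$ changes by at most $c$ when one element of $S$ is swapped with one of $U$. Then each tail of $f-\mathbf Ef$ at distance $x$ is at most $e^{-2x^2/(mc^2)}$. This is the Azuma-Hoeffding inequality for the $m$ successive draws: a transposition coupling shows that each martingale increment has conditional range at most $c$.

(ii) Let $\sigma_i$ be independent uniform signs. For any finite family of vectors $v$ with offsets $b(v)$, the contraction inequality gives $\mathbf E\max_v[\sum_i\sigma_i|v_i|-b(v)]\le\mathbf E\max_v[\sum_i\sigma_iv_i-b(v)]$ [Meir and Zhang, 2003].

*Step 1: consequences of validity.* By (i) with $c=2/m$, every labeling satisfies
$$\mathbf E_S\max_h[R_U(h)-R_S(h)-\varepsilon(h)]\le\sqrt{2\ln2/m}.$$
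We have $R_U(h)-R_S(h)=\frac1{2m}\sum_Sy_ih_i-\frac1{2u}\sum_Uy_ih_i$. Average over uniform labels, and remove those of $U$ by Jensen's inequality. With $b(h)=2m\varepsilon(h)$, this gives
$$\mathbf E\max_h\Big[\sum_{i\in S}\sigma_ih_i-b(h)\Big]\le3\sqrt m.\tag{13}$$

Let $S'$ be a uniform $m$-subset of $U$, so that $d_U=\mathbf E_{S'}d_{S'}$. Pair the elements of $S$ and $S'$ at random. Independent swaps within the pairs preserve their joint law. Jensen's inequality and this symmetrization give the first inequality below, and (ii) and (13) give the second:
$$\begin{aligned}&\mathbf E\max_{h,h'}\big[m(d_S-d_U)(h,h')-b(h)-b(h')\big]\\&\qquad\le\mathbf E\max_{h,h'}\Big[\sum_{i\in S}\sigma_i|h_i-h_i'|-b(h)-b(h')\Big]\le6\sqrt m.\end{aligned}\tag{14}$$

*Step 2: an estimation problem.* Fix a distribution $\mu$ on $\mathcal H$, and put $M=3\sqrt m+\mathbf E_\mu b$. Draw $h\sim\mu$ and an independent uniform $m$-subset $A$. Given these, draw independent signs $(Y_i)_{i\in A}$ with means $\theta h_i$, where $\theta\in[0,1]$. Define
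$$\eta_i=\mathbf E[h_i\mid A,Y_{A\setminus i}],\qquad v(\theta)=\mathbf E\sum_{i\in A}(1-\eta_i^2).$$

Let $\Psi(Y)=\max_{g\in\mathcal H}[\sum_AY_ig_i-b(g)]$ and $\psi(\theta)=\mathbf E[\Psi(Y)-\sum_AY_ih_i+b(h)]$. Then $\psi\ge0$, and $\psi(0)\le M$ by (13). Let $\partial_i\Psi$ be half the difference between the values of $\Psi$ at $Y_i=1$ and $Y_i=-1$. It lies in $[-1,1]$ and depends only on $(A,Y_{A\setminus i})$. Therefore
$$-\psi'(\theta)=\mathbf E\sum_{i\in A}(1-h_i\,\partial_i\Psi)\ge\mathbf E\sum_{i\in A}(1-|\eta_i|)\ge\tfrac12v(\theta),$$
and hence
$$\int_0^1v(\theta)\,d\theta\le2M.\tag{15}$$

Next, let $I(\theta)=I(h;Y\mid A)$. Give each coordinate its own parameter $\theta_i$. In the chain rule that reveals $Y_i$ last, only the last term depends on $\theta_i$. That term is the expectation of $H(\frac{1+\theta_i\eta_i}2)-H(\frac{1+\theta_i}2)$. Summing the partial derivatives gives
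$$I'(\theta)=\mathbf E\sum_{i\in A}\big[\operatorname{artanh}\theta-\eta_i\operatorname{artanh}(\theta\eta_i)\big]\le\frac{\theta\,v(\theta)}{1-\theta^2}.$$
The inequality follows from the power series of $\operatorname{artanh}$ and $1-\eta^{2j+2}\le(j+1)(1-\eta^2)$. Since $I(0)=0$, integration by parts and (15) yield
$$\int_0^1I(s/2)\frac{ds}{s^2}\le\frac12\int_0^{1/2}\frac{I'(\theta)}\theta\,d\theta\le\frac43M.\tag{16}$$

Finally, draw $h'$ independently from the conditional law of $h$ given $(A,Y)$. Then $h'\sim\mu$, $I(h;h')\le I(\theta)$, and $\Pr(h_i\ne h_i')=\frac12\mathbf E\operatorname{Var}(h_i\mid A,Y)$.

For a fixed $i$, delete $i$ from $A$ if it is present, and otherwise delete a uniformly chosen element. What remains is a uniform $(m-1)$-subset $A'$ of the indices other than $i$. Discarding an observation cannot decrease the expected conditional variance. Also, the average over $i$ of $\mathbf E\operatorname{Var}(h_i\mid A',Y_{A'})$ is $v(\theta)/m$. Thus
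$$m\,\mathbf E\,d_Z(h,h')\le v(\theta)/2.\tag{17}$$

*Step 3: choice of the prior.* Let $\Pi$ be any joint law of $(S,h)$ with $S$ uniform, and let $\mu$ be its $h$-marginal. Generate $h'$ from $h$ as in Step 2, with fresh randomness. By (14), $m\mathbf E(d_S-d_U)\le2M$. Since $d_U\le2d_Z$, Equations (3) and (17) give
$$\mathbf E\rho(h,h')\le8m\,\mathbf Ed_U+2M\le8v(\theta)+2M.$$
Take $P=\mu$ and $\theta=s/2$. Applying (2) to the law of $h'$ given $h$, we obtain
$$\mathbf E_\Pi\Gamma_h(s)\le I(s/2)+s^2\big[8v(s/2)+2M\big].$$
By (15) and (16),
$$\mathbf E_\Pi J_\mu(h)\le\big(\tfrac43+32+2\big)M\le108\sqrt m+72m\,\mathbf E_\mu\varepsilon .$$

The function $\mathbf E_\Pi[J_P(h)-72m\varepsilon(h)]$ is continuous, convex in $P$ and linear in $\Pi$. Both variables range over compact convex sets. The minimax theorem therefore provides a single prior $P$ with
$$\mathbf E_S\max_h\big[J_P(h)-72m\varepsilon(h)\big]\le108\sqrt m .$$
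One swap changes $\rho$ by at most $1$, hence $\Gamma_h(s)$ by at most $s^2$, and $J_P(h)$ by at most $1$. Fact (i) completes the proof. □

## 3 STUDY OF TWO EXAMPLES

In this section $m=N/2$ and $\delta$ is fixed, so $\rho=\frac\pi{16}Nd_Z$. We apply Theorem 7 with $\tau=\infty$ to a deterministic classifier of training risk $q=1/4$. For $r\in(1/4,1/2]$, Pinsker's inequality and (12) give
$$\lambda(q,r)\le\tfrac{16}3(r-q),\qquad \tfrac12N(r-q)^2\le m\mathcal D^\star_\beta(q,p)\le N(r-q)^2.\tag{18}$$

### 3.1 Monotone Classifiers on a Grid

Let the inputs form an $L\times L$ grid, where $L$ is a power of two and $N=L^2$. Let $\mathcal H$ consist of the classifiers that are nonincreasing in both coordinates. There are $\binom{2L}L\ge2^L$ of them, so under any prior some classifier has $\mathrm{KL}\ge L\ln2$. By Lemma 2 and (18), Theorem 1 cannot certify a gap of smaller order than $N^{-1/4}$ for this classifier. This remains true for every $\mathcal D$, and even if the term $\ln(t(m,N)/\delta)$ is deleted from the $\mathcal D^\star_\beta$ bound.

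For $\ell\in\{1,2,4,\dots,L\}$, divide the grid into $\ell\times\ell$ equal blocks. At most $4^\ell$ members of $\mathcal H$ are constant on every block. Let $P$ spread a mass of at least $1/(2\ell)$ uniformly over them.

A monotone classifier is nonconstant on at most one block of each diagonal. It is therefore within $d_Z$-distance $2/\ell$ of one of these members. This gives $\Gamma_h(s)\le3\ell+s^2N/\ell$, and the second term is absent for $\ell=L$. Choosing $\ell$ of order $sL$, and using $\Gamma_h(s)\le s^2N$ for small $s$, we get
$$\Gamma_h(s)\le7\min\{s^2L^2,\ sL,\ L\},\qquad\mathcal C_{\lambda,\infty}\le7\lambda L(2+\ln L).$$
By (18), Theorem 7 certifies a gap $O(N^{-1/2}\ln N)$ for every such classifier, in place of $N^{-1/4}$.

### 3.2 Classes of Finite VC Dimension

Suppose that $\mathcal H$ has VC dimension $d\ge1$. It has a $2^{-j}$-cover for $d_Z$ of size at most $e(d+1)(2e\,2^j)^d$ [Haussler, 1995]. Let $P$ give mass $2^{-j-1}$ to the uniform law on the $j$-th cover, for $j\ge0$. Taking $2^j$ of order $1+Ns^2/d$ gives $\Gamma_h(s)=O(d\ln(2+Ns^2/d))$, and hence
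$$\mathcal C_{\lambda,\infty}=O\big(d\ln(2+N\lambda^2/d)\big).$$
By (18), once $N/d$ is large enough, Theorem 7 certifies a gap $O\big(\sqrt{(d+\ln N)/N}\big)$. If $|\mathcal H|\ge(N/d)^d$, Theorem 1 leaves a gap of order at least $\sqrt{d\ln(N/d)/N}$ for some classifier, whatever the prior.

## 4 CONCLUSION

Unlabeled data can reduce the complexity term of the transductive PAC-Bayesian bound with no change to its divergence or its logarithmic term. With a suitable prior, the resulting guarantee for individual classifiers matches every valid label-free bound, up to a universal factor and a confidence term.

Three limitations remain. Theorem 7 is an upper bound for test risks up to $1/2$, although Theorem 5 and Corollary 8 cover all risks. The parameter $\tau$ is fixed in advance, so selecting it among $k$ values costs $\ln k$. Finally, the constants of Theorem 9 are large, and its proof does not construct the prior efficiently.
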